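# A SHORT PROOF OF THE $L_1$ CONVERGENCE OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

> Consider the estimate $f_n$ of a density $f$ on $\mathbb R^d$ formed from $n$ independent observations, with any probability density $K$ as kernel and nonrandom bandwidths $h_n\to0$. We give a short proof that $\int|f_n-f|\to0$ in probability if $nh_n^d\to\infty$, and with probability one if $\sum_n e^{-\alpha nh_n^d}<\infty$ for every $\alpha>0$. This contains the theorem of Devroye and Wagner (1979). The probabilistic part of the proof is Markov's inequality applied to one Laplace transform, and it needs no variance estimate, concentration theorem or differentiation theorem. A closing remark shows that the same calculation also gives Devroye's exponential bound when $h_n\to0$ and $nh_n^d\to\infty$.

*AMS subject classifications.* 60F15, 62G07.
*Key words and phrases.* Kernel estimate, $L_1$ consistency, Laplace transform.

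Suppose that $X_1,X_2,\dots$ are drawn independently from a distribution $\mu$ on $\mathbb R^d$ with density $f$. A probability density $K$ and a sequence of numbers $h_n>0$ determine the kernel estimate

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^n K\Big(\frac{x-X_i}{h_n}\Big),$$

and our subject is the convergence to zero of its error $J_n=\int|f_n-f|$. (All densities are taken to be Borel functions, and unmarked integrals are Lebesgue integrals over $\mathbb R^d$.) Since $f_n$ and $f$ both have integral one, we have, as in Scheffé (1947),

$$J_n=2\int(f-f_n)^+ .\tag{1}$$

It is therefore enough to show that $f_n$ is seldom much too small.

Devroye and Wagner (1979) proved that $J_n\to0$ in probability (respectively, with probability one) under the bandwidth conditions of the theorem below. They assumed that $K$ is bounded and that, in addition, one of the following is true:

- $f$ is almost everywhere continuous and $\|x\|^dK(x)\to0$ at infinity;
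- $f$ is bounded;
- $K$ has an integrable, radially nonincreasing majorant.

Their proof establishes convergence at almost every $x$, using the differentiation of integrals, a theorem of Stein (1970) and the inequality of Bennett (1962). It then passes to $L_1$ by a theorem of Glick (1974). Devroye (1983) removed the side conditions and showed, by way of an inequality for the multinomial distribution, that $P\{J_n>\epsilon\}$ is exponentially small in $n$ as soon as $h_n\to0$ and $nh_n^d\to\infty$.

The simplest earlier proof that we know is the one that has become standard (Devroye and Lugosi (2001); see also Pinelis (1990) and Devroye (1991)). It has three steps.

- (a) The bias $\int|Ef_n-f|$ tends to zero because translation is continuous in $L_1$.
- (b) The term $E\int|f_n-Ef_n|$ tends to zero. To see this one approximates $K$ by a bounded kernel, bounds the variance, applies the Cauchy–Schwarz inequality on a compact set, and treats the tails separately.
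- (c) $J_n$ is concentrated about its mean by the inequality of McDiarmid (1989), which in turn rests on a martingale decomposition and Hoeffding's lemma.

We keep (a) and replace both (b) and (c) by the single line (6) below. The idea is to compare $f_n$ with the smoothing of $f$ by the slightly smaller kernel $(1-e^{-tK})/t$, rather than with $Ef_n$. The Laplace transform of $f_n(x)$ is an exact and simple function of this quantity, and it gives a lower tail bound that is the same for all $x$, $f$ and $K$.

The ingredients have precedents. The exponential use of Markov's inequality is due to Chernoff (1952). That lower tails of nonnegative sums require no boundedness is the point of Maurer (2003), and centering a sum by means of its Laplace transform is familiar in statistical learning (Zhang (2006)). Dominating $(f-f_n)^+$ by $f$ is the device of Scheffé and Glick. The conclusions of this note are all contained in Devroye (1983), and our contribution is the proof.

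**THEOREM.** *Let $f$ and $K$ be arbitrary probability densities on $\mathbb R^d$, and let $h_n\to0$. Then $J_n\to0$ in probability if*

$$nh_n^d\to\infty,\tag{2}$$

*and $J_n\to0$ with probability one if*

$$\sum_{n=1}^\infty e^{-\alpha nh_n^d}<\infty\quad\text{for every }\alpha>0.\tag{3}$$

**REMARK.** The bandwidth conditions are exactly those of Devroye and Wagner. All three of their cases are covered at once, and $K$ need not be bounded.

**PROOF.** Write $h=h_n$ and $m=nh^d$. Fix $t>0$ and put

$$G=\frac{1-e^{-tK}}{t},\qquad g_n(x)=\int f(x-hy)\,G(y)\,dy,\qquad B_n=\{x:\ f_n(x)<g_n(x)-t\}.\tag{4}$$

Note that

$$0\le G\le K,\qquad G\to K\ \text{ pointwise as } t\to0.\tag{5}$$

We first show that the random set $B_n$ is small. A change of variable gives $E\,G((x-X_1)/h)=h^dg_n(x)$. Since $e^{-tK}=1-tG$ and the $X_i$ are independent,

$$E\,e^{-tmf_n(x)}=\big(1-th^dg_n(x)\big)^n\le e^{-tmg_n(x)}.\tag{6}$$

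By Markov's inequality, $P\{x\in B_n\}\le e^{-t^2m}$ for every $x$. Integrating with respect to $\mu$, we get

$$E\,\mu(B_n)\le e^{-t^2nh_n^d}.$$

Under (2), therefore, $\mu(B_n)\to0$ in probability. Under (3), $\sum_n\mu(B_n)$ has finite expectation, so $\mu(B_n)\to0$ with probability one.

The rest is deterministic. The function $(f-f_n)^+$ is at most $f$ everywhere, and at most $t+|f-g_n|$ outside $B_n$. Hence

$$(f-f_n)^+\le f\,1_{B_n}+\min(f,t)+|f-g_n|.$$

Also, since $\int K=1$,

$$f(x)-g_n(x)=\int\big(f(x)-f(x-hy)\big)G(y)\,dy+f(x)\int(K-G).$$

With $\omega(z)=\int|f(x)-f(x-z)|\,dx$, it follows from (1) and (5) that

$$\tfrac12J_n\le\mu(B_n)+\int\omega(h_ny)K(y)\,dy+\Big[\int\min(f,t)+\int(K-G)\Big].\tag{7}$$

Now $\omega\le2$, and $\omega(z)\to0$ as $z\to0$. (This continuity of translation is evident for indicators of rectangles, and their linear combinations are dense in $L_1$.) By dominated convergence, the second term in (7) tends to zero as $n\to\infty$. The bracket does not depend on $n$, and it tends to zero as $t\to0$, again by dominated convergence. Letting first $n\to\infty$, and then $t\to0$ along a sequence, proves both assertions. ∎

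**REMARK.** The theorem is now proved. Carrying out (6) at many points simultaneously gives the stronger result of Devroye (1983) as well:

*If $f$ and $K$ are probability densities, $h_n\to0$ and $nh_n^d\to\infty$, then for every $\epsilon>0$ there is an $r>0$ such that $P\{J_n>\epsilon\}\le e^{-rn}$ for all large $n$. In particular, $J_n\to0$ with probability one.*

The argument uses two standard devices: a sum over all subsets, as in tail bounds for the multinomial distribution, and averaging by Jensen's inequality, as in Section 5 of Hoeffding (1963).

Redefine $G$ in (4) to be zero outside the cube $[-1/(2t),1/(2t))^d$, and change $g_n$ and $B_n$ accordingly. Then (5) still holds, and hence so does (7). Fix $t$ so that the bracket in (7) is at most $\epsilon/8$. For large $n$ the second term is also at most $\epsilon/8$, and then $J_n>\epsilon$ implies $\mu(B_n)>\epsilon/4$.

Let $\lambda$ be Lebesgue measure. Choose $Q=[-R,R)^d$ with $\mu(Q^c)\le\epsilon/8$, and choose $\delta>0$ so that $\lambda(A)\le\delta$ implies $\mu(A)\le\epsilon/8$. For large $n$,

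$$P\{J_n>\epsilon\}\le P\{\lambda(B_n\cap Q)>\delta\}.\tag{8}$$

Put $s=h/t$, $k=\lceil R/s\rceil$ and $\Lambda=s\{-k,\dots,k-1\}^d$. The grid $\Lambda$ has $N=(2k)^d=O(h^{-d})=o(n)$ points. Let $u\in[0,s)^d$ and $S\subseteq u+\Lambda$. For each $z$, at most one of the numbers $G((x-z)/h)$, $x\in S$, is nonzero, and so

$$\exp\Big(-t\sum_{x\in S}K\Big(\frac{x-z}{h}\Big)\Big)\le1-t\sum_{x\in S}G\Big(\frac{x-z}{h}\Big).$$

Taking $z=X_i$ and using independence as in (6), we obtain

$$E\exp\Big(-tm\sum_{x\in S}f_n(x)\Big)\le\exp\Big(-tm\sum_{x\in S}g_n(x)\Big).$$

Markov's inequality gives $P\{S\subseteq B_n\}\le e^{-t^2m|S|}$. If $Z(u)$ is the number of points of $u+\Lambda$ that lie in $B_n$, then

$$E\,e^{t^2mZ(u)}\le\sum_{S\subseteq u+\Lambda}e^{t^2m|S|}\,P\{S\subseteq B_n\}\le2^N.$$

The grids $u+\Lambda$, $u\in[0,s)^d$, partition the cube $[-ks,ks)^d$, which contains $Q$. The average of $Z(u)$ over $u$ is therefore at least $s^{-d}\lambda(B_n\cap Q)$. Since $t^2ms^{-d}=t^{d+2}n$, Jensen's inequality yields

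$$E\exp\big(t^{d+2}n\,\lambda(B_n\cap Q)\big)\le2^N.$$

The right side of (8) is thus at most $2^N\exp(-t^{d+2}\delta n)$. As $N=o(n)$, we may take $r=t^{d+2}\delta/2$. ∎
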